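# Distributed SDDM Solvers with Subquadratic Communication: Upper & Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many messages are needed to solve a symmetric diagonally dominant M-matrix (SDDM) system when each of $n$ nodes holds one row. We assume that any two nodes can communicate, that messages have $O(\log n)$ bits, and that the data are polynomially bounded integers. The solver of Tutunov, Bou-Ammar and Jadbabaie, like later high-accuracy solvers, sends a value across every nonzero entry. On dense systems this costs $\Omega(n^2)$ messages.

We show that this cost can be reduced by a polynomial factor. Any symmetric matrix can be multiplied by a vector, exactly and deterministically, while each node sends and receives only $O(n^{0.92})$ numbers. With shared randomness, this gives a solver that uses $O(n^{1.92}\log\frac1\epsilon)$ messages for any precision $\epsilon\ge n^{-O(1)}$.

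We also show that nearly linear cost is impossible. For $\epsilon\le n^{-3}$, every randomized solver that runs for polynomially many rounds needs $\Omega(n^{3/2}/\log n)$ messages, even on matrices with condition number $1+O(1/n)$. The optimal exponent therefore lies in $[1.5,\,1.92]$. We do not determine it.

## 1 Introduction

SDDM systems arise in electrical networks, in learning on graphs, and as the Newton equations of network flow problems. They can be solved in nearly linear time [2] and polylogarithmic depth [3]. Tutunov, Bou-Ammar and Jadbabaie [1] considered the distributed problem, in which node $k$ receives row $k$ of the system and returns coordinate $k$ of the solution. They gave one solver for full communication and one for $R$-hop communication, and they compared the resulting Newton method with its competitors by message complexity.

Later work greatly reduced the number of rounds [4, 5, 6]. These solvers still compute residuals by sending a value along every edge, so a graph with $m$ edges costs $\Omega(m)$ messages. Graph sketching avoids this cost for connectivity and spanning trees [8, 9, 10]. For linear systems, spectral sketches [7] give a solver with $\tilde O(n/\epsilon^2)$ messages, where $\tilde O$ hides factors polylogarithmic in $n/\epsilon$. The best bound we know of is thus
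$$\tilde O\big(\min\{m+n,\ n/\epsilon^2\}\big),$$
which is quadratic for accurate solutions of dense systems.

A quadratic bound looks natural. To compute its coordinate of a matrix–vector product, a node apparently needs either the whole vector or a separate contribution from each neighbor. For matrices with independent rows this is correct, because each node must solve an inner product problem against the rest of the network [11]. In a symmetric matrix, however, every off-diagonal entry is known to two nodes.

**Contributions:** We show that this second copy of each entry saves a polynomial factor. Under full communication, a symmetric matrix can be applied to a vector with $O(n^{0.92})$ numbers sent and received per node (Theorem 1). For polynomially bounded integer data and inverse polynomial precision, this yields a randomized SDDM solver with $O(n^{1.92}\log\frac1\epsilon)$ messages (Theorem 2). The gain is asymptotic and concerns graphs with more than $n^{1.92}$ edges.

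We then limit any further improvement. At precision $n^{-3}$, every solver with polynomially many rounds needs $\Omega(n^{3/2}/\log n)$ messages (Theorem 3). This bound allows arbitrary local computation, shared randomness and adaptive communication. To our knowledge, these are the first subquadratic upper bound and the first polynomially superlinear lower bound for high-accuracy solvers in this model.

## 2 Background

### 2.1 Problem Setting

We consider the system $M_0x=b_0$, where $M_0$ is an $n\times n$ SDDM matrix. That is, $M_0$ is symmetric, positive definite and diagonally dominant, with nonpositive off-diagonal entries. All entries of $M_0$ and $b_0$ are integers of magnitude at most $n^C$, for a constant $C\ge2$.

**Definition ($\epsilon$-approximate solution).** Let $x^\star=M_0^{-1}b_0$ and $\|x\|_{M_0}^2=x^{\mathsf T}M_0x$. A vector $\tilde x$ is $\epsilon$-approximate if $\|\tilde x-x^\star\|_{M_0}\le\epsilon\|x^\star\|_{M_0}$.

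**Definition (full communication).** The nodes are numbered $1,\dots,n$. Node $k$ receives $[M_0]_{k1},\dots,[M_0]_{kn}$ and $[b_0]_k$, and must output $\tilde x_k$. In each synchronous round, any node may send any number of messages to any other node. A message has $O(\log n)$ bits unless stated otherwise. Randomized algorithms may use shared random bits. The *message complexity* is the worst-case total number of messages.

We write $H$ for the binary entropy function and $\binom{\ell}{\le d}=\sum_{i\le d}\binom\ell i$. For fixed $0<p\le\frac12$ and $d=p\ell+O(1)$, both $\binom\ell d$ and $\binom{\ell}{\le d}$ equal $2^{(H(p)+o(1))\ell}$.

### 2.2 Sketches & Approximations

Our solver uses one earlier result.

**Lemma 1** (Kapralov, Lee, Musco, Musco and Sidford [7]). *Let $L$ be the Laplacian of an unweighted graph on $n$ vertices. Using shared randomness, each vertex can compute a sketch of $\operatorname{polylog}(n)$ bits from its incident edges. From the $n$ sketches one can recover, with high probability, a Laplacian $\tilde L$ with $\frac34L\preceq\tilde L\preceq\frac54L$.*

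The result is stated in [7] for streams. Its sketches have the form $\Pi E$, where $E$ is the edge–vertex incidence matrix and $\Pi$ has polylogarithmically many rows. Each vertex can compute its own column of $\Pi E$.

## 3 Subquadratic Distributed SDDM Solvers

Our first theorem holds for any matrix whose entries are known to both their row and their column. This includes every symmetric matrix distributed by rows.

**Theorem 1.** *Let $B$ be an $n\times n$ matrix and $v$ a vector over a commutative ring with identity. Suppose node $k$ knows row $k$ of $B$, column $k$ of $B$, and $v_k$. Under full communication, there is a deterministic three-round algorithm after which each node $k$ knows $[Bv]_k$. Each node sends and receives $O(n^{0.92})$ ring elements and performs polynomially many ring operations. The communication pattern depends only on $n$.*

**Theorem 2.** *In the setting of Section 2.1, let $\epsilon\in(0,\frac12]$. There is a randomized algorithm that returns an $\epsilon$-approximate solution with high probability, using $O(\log\frac1\epsilon)$ rounds and*
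$$O\Big(n^{1.92}\,\log\tfrac1\epsilon\,\big\lceil\log_n\tfrac1\epsilon\big\rceil\Big)$$
*messages.*

To prove Theorem 1, we place the nodes on a hypercube and encode $v$ in polynomials. We then split each product $B_{ij}v_j$ into two parts. One part can be computed by rows that know the polynomials near their own positions. The other depends on column $j$ only through a small number of sums.

### 3.1 A Splitting Identity

Assume that $n=2^\ell$ and that $\ell$ is large. For other $n$ we pad with zeros and let each node simulate at most two nodes. Identify the nodes with $\{0,1\}^\ell$, and put
$$d=\lfloor0.26\,\ell\rfloor,\qquad h=\lfloor0.048\,\ell\rfloor,\qquad r=\binom\ell d,\qquad g=2^{\lfloor0.085\,\ell\rfloor}.$$
Then $2^d\le r\le n/g$.

Divide the nodes into $g$ *groups* of size $n/g$. Divide each group into at most $2n/(gr)$ *blocks* of size at most $r$. Give each node $j$ a *label* $S_j\subseteq\{1,\dots,\ell\}$ of size $d$, so that labels within a block are distinct. All these choices are fixed in advance.

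Write $z^S=\prod_{t\in S}z_t$. Each block $a$ has the polynomial
$$P_a(z)=\sum_{j\in a}v_j\,z^{S_j}.$$

A *face* with direction set $S$, where $|S|=d$, is a subcube obtained by fixing all coordinates outside $S$. Let $F_j(i)$ be the face through $i$ with direction set $S_j$. For $k\in F_j(i)$ and $V\subseteq S_j$, define a point $z(V)$ of this face by
$$z(V)_t=\begin{cases}1-i_t,&t\in S_j\setminus V,\\ k_t,&\text{otherwise.}\end{cases}$$
Let $a$ be the block of $j$, and let $\sigma=\prod_{t\in S_j}(2i_t-1)\in\{\pm1\}$. Define
$$\mathrm{Low}_j(i,k)=\sigma\!\!\sum_{\substack{V\subseteq S_j\\|V|<h}}\!\!(-1)^{d-|V|}P_a(z(V)),\qquad \mathrm{High}_j(i,k)=\sigma\!\!\sum_{\substack{V\subseteq S_j\\|V|\ge h}}\!\!(-1)^{d-|V|}P_a(z(V)).$$

**Lemma 2.** *For all $i,j$ and all $k\in F_j(i)$:*

1. *$\mathrm{Low}_j(i,k)+\mathrm{High}_j(i,k)$ equals $v_j$ if $k=i$, and equals $0$ otherwise.*
2. *$\mathrm{High}_j(i,k)$ is a signed sum of values of $P_a$ at points within Hamming distance $d-h$ of $k$.*
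3. *$\mathrm{Low}_j(i,k)=\sum_{V\subseteq S_j,\,|V|<h}c_{i,j,V}\,k^V$. The coefficients $c_{i,j,V}$ do not depend on $k$, and they can be computed from the entries of $v$ in block $a$.*

*Proof.* All labels have size $d$, so no other label in block $a$ contains $S_j$. On the face $F_j(i)$, the polynomial $P_a$ therefore equals $v_jz^{S_j}$ plus monomials that each omit a variable of $S_j$.

Consider the alternating sum over all $V\subseteq S_j$. A monomial that omits $z_t$ contributes zero, since the terms $V$ and $V\cup\{t\}$ cancel for $t\notin V$. Hence
$$\sum_{V\subseteq S_j}(-1)^{d-|V|}P_a(z(V))=v_j\prod_{t\in S_j}\big(k_t-(1-i_t)\big).$$
The factor with index $t$ is $0$ if $k_t\ne i_t$, and is $2i_t-1$ otherwise. Since $k$ and $i$ agree outside $S_j$, this proves part 1.

The point $z(V)$ differs from $k$ only within $S_j\setminus V$, which proves part 2.

For fixed $i$ and $j$, the value $P_a(z(V))$ is a multilinear polynomial in the variables $k_t$ with $t\in V$. Its coefficients are determined by $P_a$. This proves part 3. ∎

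Multiplying part 1 by $B_{kj}$ and summing over $k$ and $j$ gives
$$[Bv]_i=\sum_k\ \sum_{j:\,k\in F_j(i)}B_{kj}\,\mathrm{High}_j(i,k)\;+\;\sum_j\ \sum_{\substack{V\subseteq S_j\\|V|<h}}c_{i,j,V}\;\mu_j\big(F_j(i),V\big),\tag{1}$$
where
$$\mu_j(F,V)=\sum_{k\in F}B_{kj}\,k^V$$
is a *moment* of column $j$. The first sum in (1) reads $B$ by rows, and the second reads it by columns.

### 3.2 Distributed Multiplication

Each group assigns two kinds of duties to its members in advance.

- The $n$ rows are divided evenly, so each member *serves* $g$ rows.
- The $r2^{\ell-d}$ faces are divided as evenly as possible, so each member *manages* at most $\lceil rg2^{-d}\rceil\le2rg2^{-d}$ faces.

Thus every row has one server in each group, and every face has one manager in each group.

> **Algorithm 1: Multiply$(B,v)$**
>
> *Round one*
>
> 1. Each node $j$ sends $v_j$ to all members of its group.
>
> *Round two*
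>
> 2. Each server of row $k$ sends node $k$ the values $P_a(z)$, for every block $a$ of the server's group and every $z$ within distance $d-h$ of $k$.
> 3. For each face $F$ with direction set $S_j$, node $j$ sends the manager of $F$ in its own group the moments $\mu_j(F,V)$, for all $V\subseteq S_j$ with $|V|<h$.
>
> *Round three*
>
> 4. Each node $k$ sends each node $i$ within distance $d$ of $k$ the single element
> $$\sum_{j:\,k\in F_j(i)}B_{kj}\,\mathrm{High}_j(i,k).$$
> 5. For each face $F$ with direction set $S$, each manager of $F$ sends each $i\in F$ the single element
> $$\sum_j\ \sum_{V\subseteq S,\ |V|<h}c_{i,j,V}\,\mu_j(F,V),$$
> where $j$ ranges over the nodes of the manager's group with $S_j=S$.
>
> **Return:** node $i$ outputs the sum of the elements it received in round three, including those from itself.

**Analysis of Algorithm 1:** We prove Theorem 1 through two claims.

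*Claim 1. Every step can be carried out, and node $i$ outputs $[Bv]_i$.*

*Proof.* After step 1, each node knows the polynomials of its group. This suffices for step 2. Step 3 uses only column $j$ of $B$.

In step 2, node $k$ learns the polynomial of every block on the ball of radius $d-h$ around $k$. By part 2 of Lemma 2, these values and row $k$ of $B$ suffice for step 4. No term of (1) is missed, since $k\in F_j(i)$ implies that $i$ and $k$ are within distance $d$.

In step 5, the manager has the moments from step 3. It has the coefficients by step 1 and part 3 of Lemma 2. The elements sent to $i$ in steps 4 and 5 add up to the first and second sums in (1), respectively. ∎

*Claim 2. Each node sends and receives $O(n^{0.92})$ elements.*

*Proof.* In step 2, a node serves $g$ rows for at most $2n/(gr)$ blocks. It receives values for at most $2n/r$ blocks.

In step 3, a node sends moments for $2^{\ell-d}$ faces. As a manager, it handles at most $2rg2^{-d}$ faces. For each face it hears from at most one node per block of its group, hence from at most $2n/(gr)$ nodes.

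In step 5, a node sends $2^d$ elements for each face it manages. It lies in $r$ faces, each of which has $g$ managers.

Steps 1 and 4 are immediate. The table bounds both the number of elements sent and the number received. Each bound has the form $n^{\theta+o(1)}$.

| Step | Elements per node | Exponent $\theta$ |
|---|---|---|
| 1 | $n/g$ | $0.915$ |
| 2 | $\frac{2n}{r}\binom{\ell}{\le d-h}$ | $1-H(0.26)+H(0.212)<0.9186$ |
| 3 | $4\cdot2^{\ell-d}\binom{d}{\le h}$ | $0.74+0.26\,H(12/65)<0.9195$ |
| 4 | $\binom{\ell}{\le d}$ | $H(0.26)<0.8268$ |
| 5 | $2rg$ | $H(0.26)+0.085<0.9118$ |

Here $H(0.26)\approx0.82675$, $H(0.212)\approx0.74529$ and $H(12/65)\approx0.69007$. Every exponent is below $0.92$. ∎

All sums in the algorithm have polynomially many terms, and the destinations of the messages depend only on $n$. This completes the proof of Theorem 1.

**Special Cases:** Let $B$ be an adjacency matrix and $v$ the indicator of a vertex set. Then every node learns exactly how many of its neighbors are in the set, after exchanging $O(n^{0.92})$ messages. Also, because the communication pattern is fixed, König's edge-coloring theorem schedules Algorithm 1 in $O(n^{0.92})$ rounds in which each node sends and receives at most one element. For $O(\log n)$-bit elements, this is sublinear time in the node-capacitated clique [19].

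### 3.3 "Crude" and "Exact" Solvers

Write $M_0=L+X$, where $L$ is a graph Laplacian and $X$ is a nonnegative diagonal matrix. Expanding the edge weights in binary gives $L=\sum_s2^sL_s$, with $O(\log n)$ unweighted Laplacians $L_s$. Node 1 builds a crude approximation of $M_0$ from sketches. It then runs preconditioned Richardson iteration, as in [1, 3], and obtains the residuals from Algorithm 1.

> **Algorithm 2: Solve$(M_0,b_0,\epsilon)$**
>
> 1. Each node $k$ sends node 1 the values $X_{kk}$ and $[b_0]_k$, and its sketch of each $L_s$.
> 2. Node 1 forms $\tilde M=X+\sum_s2^s\tilde L_s$. It sets $x_0=0$ and chooses a power of two $\rho$ with $\frac{\epsilon}{6n^{C+2}}\le\rho\le\frac{\epsilon}{3n^{C+2}}$.
> 3. For $t=0,\dots,\lceil\log_3(2/\epsilon)\rceil-1$:
>    - Node 1 sends each node its coordinate of the integer vector $x_t/\rho$.
>    - The nodes compute $M_0x_t/\rho$ by Algorithm 1 and return it to node 1.
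>    - Node 1 obtains $x_{t+1}$ by rounding the coordinates of $x_t+\tilde M^{-1}(b_0-M_0x_t)$ to the nearest multiples of $\rho$.
> 4. Node 1 sends each node its coordinate of the last iterate.

**Analysis of Algorithm 2:** By Lemma 1, $\frac34M_0\preceq\tilde M\preceq\frac54M_0$ with high probability.

**Lemma 3.** *If $\frac34M_0\preceq\tilde M\preceq\frac54M_0$, then the last iterate is $\epsilon$-approximate. Moreover, all entries of $x_t/\rho$ and $M_0x_t/\rho$ are integers of magnitude at most $n^{O(1)}/\epsilon$.*

*Proof.* See the Appendix. ∎

By Lemma 3, we may run Algorithm 1 modulo an integer with $O(\log(n/\epsilon))$ bits and recover each product exactly. A ring element then occupies $O(\lceil\log_n\frac1\epsilon\rceil)$ messages. Step 1 costs $n\operatorname{polylog}(n)$ messages, and there are $O(\log\frac1\epsilon)$ products. Node 1 aborts if $\tilde M$ is singular or an iterate exceeds the bound of Lemma 3, so the message bound also holds when the sketches fail. This proves Theorem 2.

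### 3.4 Comparison to Existing Literature

The solvers of [1, 4, 5, 6] are designed to save time, and those of [4, 5] work even when communication is restricted to graph edges. Theorem 2 improves the number of messages and uses full communication. Vempala, Wang and Woodruff [12] study the communication cost of general linear systems whose equations are divided among servers. Their setting does not provide the second copy of each entry that Algorithm 1 uses.

The tools behind Lemma 2 have earlier sources. Expanding a polynomial and assigning each term to a side on which it has low degree is the idea of the simultaneous-message protocols of Babai, Gál, Kimmel and Lokam [13] and Ambainis [14]. It also underlies the Croot–Lev–Pach lemma [16]. Encoding data in a homogeneous multilinear polynomial, and sending local information about that polynomial, is standard in private information retrieval [15]. Sums along the lines of a grid are used to repair storage codes [17]. Our contribution is the splitting (1) and its use for matrix–vector multiplication.

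## 4 A Lower Bound on Message Complexity

**Theorem 3.** *There is a constant $c>0$ such that the following holds for all large $n$. Consider a randomized full-communication algorithm that runs for at most $T$ rounds with messages of at most $w$ bits. Suppose that, on every input, it returns an $n^{-3}$-approximate solution with probability at least $2/3$. Then its message complexity is at least*
$$\frac{c\,n^{3/2}}{w+\log(nT)}-n.$$
*This holds even if the inputs are restricted to $b_0\in\{0,1\}^n$ and $M_0=n^2I-A$, where $A$ is the adjacency matrix of a bipartite graph.*

For $w=O(\log n)$ and $T=n^{O(1)}$, the bound is $\Omega(n^{3/2}/\log n)$. The term $\log T$ appears because the time at which a message is sent can carry information.

We reduce from the following problem.

**Definition (parity problem).** There are $N$ row nodes and $N$ column nodes, which hold the rows and the columns of $B\in\{0,1\}^{N\times N}$. Column node $j$ also holds a bit $v_j$. Any further nodes have no input. An algorithm succeeds if the last message of every row node $i$ is $[Bv]_i\bmod2$.

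**Lemma 4.** *Let $N=\lfloor n/2\rfloor$. A solver as in Theorem 3 gives an algorithm for the parity problem with success probability at least $2/3$, using one extra round and $N$ extra messages.*

*Proof.* See the Appendix. ∎

### 4.1 The Parity Problem

The *record* of a message consists of its round, sender, receiver and content. The *transcript* is the list of all records, sorted by round, sender, receiver and order of sending. The *view* of a set of nodes is the sublist of records whose sender or receiver is in the set. For some $\beta=O(w+\log(nT))$ with $\beta\ge1$, and for every $s$, there are at most $2^{\beta s}$ views with at most $s$ records.

**Lemma 5.** *Let $q\ge1$. Suppose an algorithm solves the parity problem with probability at least $2/3$ and always sends at most $qN$ messages. Then $q\beta=\Omega(\sqrt N)$.*

The proof isolates $O(q\beta)$ rows and finds a parity of these rows about which most columns cannot report. It then shows that the chosen rows must together communicate $\Omega(N)$ bits. Their messages are removed from the analysis by a Cauchy–Schwarz step, following the method of Babai, Nisan and Szegedy [18].

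*Proof.* Put
$$K=2^{40q\beta+1},\qquad\eta=\frac1{200K^2},\qquad t=\Big\lceil\log_2\frac{200K^2}{\eta^2}\Big\rceil=O(q\beta).$$
If $t>N$, the conclusion already holds, so assume $t\le N$.

Draw $B$ and $v$ uniformly, and let $I$ be an independent uniform set of $t$ row nodes. A message involves at most two row nodes, so the view of $I$ has at most $2qt$ records in expectation. Call this view *short* if it has at most $20qt$ records. With probability at least $\frac23-\frac1{10}>\frac12$, the view is short and all outputs in $I$ are correct.

Fix the random bits, the set $I$, and the rows outside $I$ so that this event still has probability greater than $\frac12$. From now on, $B$ denotes the remaining $t\times N$ matrix over $\mathbb F_2$. Its columns $B_1,\dots,B_N$ and the vector $v$ are independent and uniform. Let $o\in\mathbb F_2^t$ be the outputs of $I$, reading a missing or malformed output as $0$. The view of $I$ determines $o$. We also let nodes remain silent on any history for which the algorithm specifies no action.

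**Cells.** Fix a column node $j$, a value of $v_j$, and a possible view of $j$. The corresponding *cell* is the set of values of $B_j$ for which node $j$, when given the incoming messages of this view, sends exactly its outgoing messages.

Call a cell *light* if it comes from a view with at most $40q$ records. Node $j$ has at most $K$ light cells. Let $\mathcal Q_j$ be the family of intersections of two light cells of $j$, not necessarily distinct. Then $|\mathcal Q_j|\le K^2$.

Say that $u\in\mathbb F_2^t$ is *visible at $j$* if some $Q\in\mathcal Q_j$ satisfies
$$\Big|\mathbb E_{y\in\mathbb F_2^t}\big[\mathbf 1_Q(y)(-1)^{u\cdot y}\big]\Big|>\eta.$$

*Claim 3. There are a vector $u$, visible at no more than $N/20$ columns, and a short view $\tau$ such that*
$$\Big|\mathbb E_{B,v}\big[\mathbf 1\{I\text{ has view }\tau\}\,(-1)^{u\cdot Bv}\big]\Big|\ge\tfrac25\,2^{-20qt\beta}.\tag{2}$$

*Proof.* By Parseval's identity, each $Q$ makes at most $\eta^{-2}$ vectors visible. A uniform $u$ is therefore visible at a given column with probability at most $K^2\eta^{-2}2^{-t}\le\frac1{200}$. By Markov's inequality, it is visible at more than $N/20$ columns with probability at most $\frac1{10}$.

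Let
$$Z_u=\mathbf 1\{\text{the view of }I\text{ is short}\}\,(-1)^{u\cdot(Bv+o)}.$$
The average of $Z_u$ over $u$ is the indicator that the view is short and $o=Bv$. Hence $\mathbb E_u\mathbb E_{B,v}Z_u>\frac12$. Since $|Z_u|\le1$, some $u$ that is visible at no more than $N/20$ columns has $\mathbb E_{B,v}Z_u\ge\frac25$.

Split this expectation over the at most $2^{20qt\beta}$ short views. The sign $(-1)^{u\cdot o}$ is constant for each view, so one view satisfies (2). ∎

**Replays.** Fix these $u$ and $\tau$. The *replay* on $(B,v)$ is the run in which the nodes of $I$ send the messages prescribed by $\tau$, regardless of their inputs, while all other nodes follow the algorithm. Define two indicators:

- $R(B)=1$ if every node of $I$, given its row of $B$ and its incoming messages in $\tau$, would send exactly its outgoing messages in $\tau$.
- $G(B,v)=1$ if the replay gives $I$ the view $\tau$ and contains at most $qN$ messages.

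Induction on the rounds shows that the true run gives $I$ the view $\tau$ exactly when $R(B)G(B,v)=1$. In that case the true run and the replay coincide.

The indicator $R$ does not depend on $v$. By Cauchy–Schwarz, the square of the left side of (2) is at most
$$\Delta:=\mathbb E_B\Big(\mathbb E_v\,G(B,v)(-1)^{u\cdot Bv}\Big)^2=\mathbb E_{v,v'}\,\mathbb E_B\Big[G(B,v)\,G(B,v')\,(-1)^{u\cdot B(v+v')}\Big],$$
where $v'$ is an independent copy of $v$.

*Claim 4. $\Delta\le0.85^N$.*

*Proof.* Fix $v$. In a replay, the only nodes whose behavior depends on $B$ are the column nodes, and node $j$ reads only $B_j$. The matrices that produce a given replay transcript, if there are any, therefore form a product of cells. If the transcript has at most $qN$ messages, then at most $N/20$ columns have more than $40q$ records. So all but $N/20$ of these cells are light.

Now fix $v$ and $v'$. The set of $B$ with $G(B,v)G(B,v')=1$ is a disjoint union of nonempty products $Q=Q_1\times\dots\times Q_N$. In each product, $Q_j\in\mathcal Q_j$ for all but at most $N/10$ indices $j$. On such a product,
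$$\mathbb E\big[(-1)^{u\cdot B(v+v')}\ \big|\ B\in Q\big]=\prod_{j:\,v_j\ne v'_j}\mathbb E\big[(-1)^{u\cdot B_j}\ \big|\ B_j\in Q_j\big].\tag{3}$$

Call $B_j$ *rare* if it belongs to a member of $\mathcal Q_j$ of density less than $2\eta$. This has probability at most $2\eta K^2=\frac1{100}$. The families $\mathcal Q_j$ are fixed, so these events are independent over $j$. If $\nu(B)$ is the number of rare columns, then $\mathbb E\,2^{\nu(B)}\le1.01^N$.

Take any $B\in Q$. Suppose that $Q_j\in\mathcal Q_j$, that $u$ is not visible at $j$, and that $B_j$ is not rare. Then a factor with index $j$ in (3) has magnitude at most $\eta/(2\eta)=\frac12$. Every other factor has magnitude at most $1$. Thus, for every $B\in Q$, the magnitude of (3) is at most
$$2^{-|v+v'|+3N/20+\nu(B)},$$
where $|\cdot|$ is Hamming weight. Summing over the products, weighted by their probabilities, and averaging over $v$ and $v'$ gives
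$$\Delta\le\mathbb E\,2^{-|v+v'|}\cdot2^{3N/20}\cdot\mathbb E\,2^{\nu(B)}\le\big(\tfrac34\cdot2^{0.15}\cdot1.01\big)^N\le0.85^N.\qquad∎$$

The two claims give $\frac4{25}\,2^{-40qt\beta}\le0.85^N$, so $qt\beta=\Omega(N)$. Since $t=O(q\beta)$, we obtain $q\beta=\Omega(\sqrt N)$. This proves Lemma 5. ∎

If the solver in Theorem 3 has message complexity $J$, then Lemmas 4 and 5 apply with $q=J/N+1$. Hence $J+N=\Omega(N^{3/2}/\beta)$, which proves Theorem 3.

### 4.2 Comparison to Existing Literature

Many distributed lower bounds divide the nodes between two players. This includes the round lower bounds for Laplacian systems in [4, 5]. Such a division cannot prove Theorem 3, because two players can exchange the sketches and all iterates of Algorithm 2 in $\tilde O(n)$ bits. The proof must use many nodes and must account for the entries they share.

Shared edge inputs are also the main difficulty in distributed sketching, where Assadi, Kol and Zhang [20] prove bounds for maximal independent set that weaken quickly with the number of rounds. Our bound depends only logarithmically on the number of rounds. It relies on messages being point to point, so that a node with few messages has few possible views.

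## 5 Application to Network Flow Optimization

The dual Newton method of [1] maintains node prices $\lambda$. The net flow from $i$ to $j$ is $\phi_{ij}(\lambda_i-\lambda_j)$, where $\phi_{ij}$ is the inverse marginal cost of the edge, signed according to its orientation. We put $\phi_{ij}=0$ when there is no edge. With external supplies $b$, the dual gradient and the dual Hessian $\mathcal H$ are given by
$$\mathrm{grad}_i=\sum_j\phi_{ij}(\lambda_i-\lambda_j)-b_i,\qquad[\mathcal Hv]_i=\sum_j\phi'_{ij}(\lambda_i-\lambda_j)\,(v_i-v_j).$$
Evaluating these formulas directly sends a price along every edge.

**Corollary 1.** *Suppose that, on the range of prices in use, each $\phi_{ij}$ is a polynomial of degree at most $p$, where $p\ge1$, whose coefficients are known to $i$ and $j$. Under full communication, the gradient and any Hessian–vector product can be computed exactly while each node sends and receives $O(p^2n^{0.92})$ real numbers.*

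*Proof.* Write $\phi_{ij}(y)=\sum_sB^{(s)}_{ij}y^s$. Then
$$\sum_j\phi_{ij}(\lambda_i-\lambda_j)=\sum_{0\le t\le s\le p}\binom st\lambda_i^{s-t}\sum_jB^{(s)}_{ij}(-\lambda_j)^t.$$
Each inner sum is a coordinate of a product covered by Theorem 1, and there are $O(p^2)$ such products. For the Hessian, expand $\phi'_{ij}$ in the same way and use the vectors with entries $(-\lambda_j)^t$ and $(-\lambda_j)^tv_j$. ∎

## 6 Conclusion

Under full communication, accurate SDDM solvers need not send a value across every entry of a dense matrix, but they cannot reach the nearly linear message complexity of sketching. For polynomially bounded integer data, precision $n^{-3}$ and polynomially many rounds, the randomized message complexity lies between $\Omega(n^{3/2}/\log n)$ and $O(n^{1.92}\log n)$. The exact exponent remains open. It is also open whether a polynomial saving is possible on arbitrary graphs when messages must follow the edges.

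## Appendix: SDDM Solver Proofs

**Proof of Lemma 3.** If $b_0=0$, all iterates are zero. Assume $b_0\ne0$, and put $\Lambda=n^{C+1}\ge\|M_0\|_2$. Since $b_0$ is an integer vector, $\|x^\star\|_{M_0}\ge\Lambda^{-1/2}$.

The eigenvalues of $\tilde M^{-1}M_0$ lie in $[\frac45,\frac43]$, and this matrix is self-adjoint in the $M_0$ inner product. An unrounded step therefore multiplies the error in the $M_0$-norm by at most $\frac13$. Rounding adds at most $\rho\sqrt{n\Lambda}\le\frac\epsilon3\|x^\star\|_{M_0}$. By induction,
$$\|x_t-x^\star\|_{M_0}\le\big(3^{-t}+\tfrac\epsilon2\big)\|x^\star\|_{M_0},$$
which proves the accuracy statement.

Since $M_0$ is positive definite and integral, every component of its graph contains a node $k$ with $X_{kk}\ge1$, and every edge has weight at least $1$. Cauchy–Schwarz along a path from $i$ to such a node gives $y_i^2\le n\,y^{\mathsf T}M_0y$ for every vector $y$. Hence $M_0\succeq n^{-2}I$, and
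$$\|x_t\|_2\le n\|x_t\|_{M_0}\le3n\|x^\star\|_{M_0}\le3n^2\|b_0\|_2.$$
The bounds on $x_t/\rho$ and $M_0x_t/\rho$ follow. ∎

**Proof of Lemma 4.** Given $B$ and $v$, let
$$A=\begin{pmatrix}0&B\\B^{\mathsf T}&0\end{pmatrix},\qquad M_0=n^2I-A,\qquad b_0=\begin{pmatrix}0\\v\end{pmatrix},$$
with one isolated node added if $n$ is odd. Each node can form its own input to the solver. The matrix $M_0$ is SDDM. Since $\|A\|_2\le N$, its condition number is $\kappa=1+O(1/n)$.

We have $x^\star=\sum_{s\ge0}n^{-2s-2}A^sb_0$, and only odd $s$ contribute to the coordinates of the row nodes. Therefore
$$\big\|n^4x^\star_{\mathrm{rows}}-Bv\big\|_2\le\sum_{s\ge1}n^{-4s}N^{2s+1}\sqrt N=O(n^{-1/2}).$$
Also $\|x^\star\|_2=O(n^{-3/2})$. An $n^{-3}$-approximate solution thus satisfies
$$n^4\|\tilde x-x^\star\|_2\le n\sqrt\kappa\,\|x^\star\|_2=O(n^{-1/2}).$$
For large $n$, row node $i$ obtains $[Bv]_i$ by rounding $n^4\tilde x_i$ to the nearest integer. In one extra round, it sends the parity of this integer to the first column node. ∎
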